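# The limits of size generalization for greedy max-cut on sparse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

*Size generalization*, introduced by Chatziafratis, Karmarkar, Li and Vitercik, asks whether a heuristic's performance on a large instance can be predicted from a small piece of it. Their bound for the random-order Greedy max-cut algorithm has additive error on the scale $n^2$, so it says nothing about sparse graphs. We show that it has no efficient extension to them.

Greedy always cuts between half and all of the edge weight. On weighted graphs of maximum degree $\Delta$, telling these two extremes apart takes $2^{\Theta(\Delta)}$ adaptive queries. At degree $O(\log n)$ it can take $\Omega(n/\log^2 n)$ queries, and without a degree bound it is P-hard. The reason is that Greedy can evaluate arbitrary Boolean circuits despite its random order.

For unweighted graphs we prove a lower bound of $2^{\Omega(\sqrt\Delta)}$. It follows from a sharp phase transition: on a random bipartite graph of average degree $c\log^2 n$, the fraction of edges that Greedy cuts tends to $\frac12+\frac12\big(1-\frac{\pi}{32c}\big)_+^2$.

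## 1 Introduction

Choosing among heuristics for a partitioning problem usually means running all of them on large training instances. Chatziafratis et al. [7] study when this cost can be avoided by evaluating the heuristics on small subinstances. For max-cut, they compare the Goemans–Williamson (GW) algorithm with Greedy, which visits the vertices in random order and puts each on the side that cuts more of the edges to its predecessors.

For unweighted graphs, they state that a uniform sample of $t$ vertices predicts Greedy's expected cut size, divided by $n^2$, with error $O(1/\sqrt t+\log t/\sqrt n)$. On a graph with $o(n^2)$ edges, the prediction $0$ already has vanishing error on this scale. The informative quantity is then the *fraction* of the edge weight that is cut.

**Question 1.** On graphs of maximum degree $\Delta$, can the fraction cut by Greedy be predicted from a subgraph with $\mathrm{poly}(\Delta)$ vertices, chosen in any way?

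**Motivation from prior work.** Related quantities behave well under sampling. On regular graphs, the max-cut optimum and its basic semidefinite relaxation survive uniform vertex sampling as long as the sampled degree is large [1, 10]. The output sizes of random-order greedy independent set and matching can be estimated with $\mathrm{poly}(\Delta)$ queries [2, 23]. Those two greedy algorithms also have polylogarithmic parallel depth [5, 11]. We show that all three properties fail for Greedy max-cut.

### 1.1 Our contributions

Let $\mathrm{gr}(G)\in[\frac12,1]$ be the expected fraction of the edge weight of $G$ that Greedy cuts. Our lower bounds apply to the following weak goal.

**Goal 1 ($\epsilon$-prediction).** Fix $\epsilon\in(0,\frac14)$. With probability at least $2/3$, distinguish $\mathrm{gr}(G)\ge1-\epsilon$ from $\mathrm{gr}(G)\le\frac12+\epsilon$.

The constant estimate $3/4$ has error at most $1/4$. Any estimator that improves on this by a constant achieves Goal 1 for some $\epsilon$.

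**Weighted graphs.** In Section 2, we show that $\epsilon$-prediction has query complexity $2^{\Theta(\Delta)}$. The hard graphs have logarithmic degree and polynomially bounded weights, and a predictor needs $\Omega(n/\log^2n)$ queries on them. All of them have a cut containing a $1-\epsilon$ fraction of the weight. So the optimum is known in advance up to $\epsilon$, and the hard part is deciding whether Greedy is an adequate substitute for GW. The same construction shows that $\epsilon$-prediction is P-hard.

**Unweighted graphs.** In Section 3, we determine Greedy's limiting performance on random bipartite graphs. It changes at average degree $\frac{\pi}{32}\log^2n$. As a result, Greedy can cut a $1-\epsilon$ fraction of the edges of such a graph but only $\frac12+o(1)$ of the edges in a uniform sample of $\epsilon n$ vertices. We deduce that $\epsilon$-prediction needs $e^{\sqrt{\epsilon\Delta}}$ queries without weights. This answers Question 1 negatively in the unweighted setting too, although it does not match the upper bound.

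### 1.2 Additional related work

Mathieu and Schudy [17] analyze random-order greedy algorithms on dense graphs, and Coppersmith et al. [8] analyze Greedy on Erdős–Rényi graphs. Costello, Shapira and Tetali [9] show that the random order does not improve Greedy's worst-case ratio of $1/2$. Our Lemma A.1 is a version of their result. Recent sampling bounds for max-cut [3, 4, 13] concern the optimum rather than the output of a given heuristic.

Our upper bound is the local simulation of Nguyen and Onak [18]. The circuit construction borrows geometrically decreasing weights from the hardness of local max-cut [21]. It also borrows multiplexing through expanders from fault-tolerant computation [19, 22]. The new step is to make a one-pass algorithm with a random order behave like a network of repeatedly updated gates.

The process in Section 3 resembles the majority urn of [6], with a growing number of parents. The indistinguishability of bipartite and non-bipartite random graphs follows Goldreich and Ron [12]. None of our proofs uses the results of [7].

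### 1.3 General notation

Graphs have $n$ vertices and positive edge weights $w_{uv}$. Each vertex $v$ has an independent uniform *arrival time* $T_v\in[0,1]$. When $v$ arrives, Greedy computes the *field*
$$h_v=\sum_{u\sim v,\ T_u<T_v}w_{uv}z_u$$
and sets $z_v=-\mathrm{sign}(h_v)$. Ties ($h_v=0$) are broken by fair coins. The lower bounds of Section 2 hold for every tie-breaking rule.

A *query* returns either the weighted adjacency list of a chosen vertex or a random edge drawn with probability proportional to its weight. An induced subgraph on $q$ vertices can be read with $q$ queries. Query lower bounds therefore limit every method that builds a small proxy instance by exploring the graph.

Logarithms are natural, $x_+=\max(x,0)$, and "w.h.p." means with probability $1-o(1)$.

## 2 Size generalization on weighted graphs

Section 2.1 gives the upper bound. Section 2.2 presents the circuit simulation, and Section 2.3 derives the lower bounds from it.

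### 2.1 An exponential upper bound

**Proposition 2.1.** If $G$ has maximum degree $\Delta$, then $O(e^\Delta/\eta^2)$ queries suffice to estimate $\mathrm{gr}(G)$ within $\eta$, with probability $2/3$.

*Proof.* The label $z_v$ is determined by the vertices reachable from $v$ along paths with decreasing arrival times. Their expected number is at most $\sum_{\ell\ge0}\Delta^\ell/(\ell+1)!\le e^\Delta$. Draw a random edge, explore these sets from both endpoints, and run Greedy on their union. The edge is cut with probability exactly $\mathrm{gr}(G)$. Average $O(1/\eta^2)$ independent repetitions, and bound the total cost by Markov's inequality. ∎

### 2.2 Greedy evaluates circuits

**Definition 2.2.** A *circuit of height $L\ge1$* has at most $2^L$ gates, each with a level in $\{0,\dots,L\}$. One gate, the *source*, has level $0$ and value $+1$. Every other gate $a$ has three input wires from gates of lower level, not necessarily distinct. Its value $x_a\in\{\pm1\}$ is the negated majority of its inputs. Every gate has at most 12 outgoing wires, and one gate is the *output*.

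Read $+1$ as true. Three wires from the same gate give NOT, and fixing one input to $+1$ gives NOR. Trees of NOT gates copy values and supply constants. Hence a Boolean circuit with fixed inputs, $g$ gates, depth $h$, and fan-in and fan-out two becomes a circuit with $O(g)$ gates and height $O(h+\log g)$.

**Theorem 2.3.** For every $\epsilon\in(0,\frac14)$ there is a constant $C$ with the following property. Every circuit with $g$ gates and height $L$ can be converted into a graph $G$ with at most $CgL^2$ vertices, maximum degree at most $CL$, and integer weights at most $2^{CL}$, such that
$$\mathrm{gr}(G)\ge1-\epsilon\ \text{ if the output is }-1,\qquad \mathrm{gr}(G)\le\tfrac12+\epsilon\ \text{ if the output is }+1.$$
In both cases, some cut contains a $1-\epsilon$ fraction of the weight.

*Proof sketch.* Take a clique of $s$ vertices with heavy edges, all with the same outside neighbors. The rest of the graph sees only the sum of its labels. Every second arrival resets this sum to zero, and the next arrival recomputes it from the outside field. The clique thus acts as a threshold gate that is refreshed about $s/2$ times.

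Such a gate is silent half of the time, so we represent each value by a bundle of cliques and connect bundles by expanders. With $s=O(L)$, the circuit settles after a small fraction of the vertices have arrived. Its output then breaks ties in a bipartite graph that carries nearly all the weight. One pattern of tie-breaking cuts every edge of that graph, and the other cuts about half. See Appendix A.1. ∎

### 2.3 Query complexity and P-hardness

**Theorem 2.4.** Fix $\epsilon\in(0,\frac14)$.

1. For all large $\Delta$, $\epsilon$-prediction on weighted graphs of maximum degree at most $\Delta$ requires $2^{\Omega(\Delta)}$ queries. The hard graphs have degree $O(\log n)$ and integer weights $n^{O(1)}$, and require $\Omega(n/\log^2n)$ queries.
2. With weights written in binary, $\epsilon$-prediction is P-hard under logarithmic-space reductions.

*Proof sketch.* For the first claim, apply Theorem 2.3 to the OR of $2^{\Theta(\Delta)}$ bits, encoded so that a graph query reveals at most one bit. For the second, apply it to the circuit value problem. See Appendix A.1. ∎

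Together with Proposition 2.1, the first claim determines the query complexity up to the constant in the exponent. The second applies even to methods that read the whole graph: unless $\mathrm P\subseteq\mathrm{RNC}$, no predictor has polynomial work and polylogarithmic parallel depth.

## 3 Size generalization on unweighted graphs

Section 3.1 locates the phase transition, and Section 3.2 turns it into a query lower bound.

### 3.1 A phase transition on random bipartite graphs

In the model $\mathbb B(n,D)$, each vertex independently receives a uniform side in $\{+,-\}$. Each pair on opposite sides is an edge independently with probability $p=2D/n$.

**Theorem 3.1.** Suppose $D\to\infty$ and $D/\log^2n\to c\in[0,\infty)$. Put $t_*=\pi/(32c)$, with $t_*=\infty$ if $c=0$. For $G\sim\mathbb B(n,D)$,
$$\mathrm{gr}(G)\longrightarrow\tfrac12+\tfrac12(1-t_*)_+^2\qquad\text{in probability.}$$

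*Proof sketch.* Each vertex follows a majority vote among its earlier neighbors on how to orient the bipartition. Chance creates an initial bias of $n^{-1/2+o(1)}$. By time $t$, the votes have amplified it by about $\exp(\sqrt{8tD/\pi})$. This factor reaches $\sqrt n$ at $t=t_*$. Earlier vertices are essentially uncorrelated with the bipartition, and almost all later ones follow it. See Appendix A.2. ∎

**Application to uniform subsampling.** A uniform set $S$ of $\rho n$ vertices induces a graph with law $\mathbb B(\rho n,\rho D)$. Theorem 3.1 therefore gives the whole performance curve:
$$\mathrm{gr}(G[S])\longrightarrow\tfrac12+\tfrac12(1-t_*/\rho)_+^2.$$
Take $c=\pi/(32\epsilon)$. Then $\mathrm{gr}(G)>1-\epsilon$ w.h.p., while $\mathrm{gr}(G[S])\to\frac12$ whenever $\rho\le\epsilon$ and $\rho D\to\infty$. The appendix of [7] proposes enlarging the sample until performance stabilizes. Here the curve is flat over an unbounded number of doublings before it rises.

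### 3.2 A lower bound for adaptive sampling

**Theorem 3.2.** Fix $\epsilon\in(0,\frac14)$. For all large $\Delta$, $\epsilon$-prediction on unweighted graphs of maximum degree at most $\Delta$ requires at least $e^{\sqrt{\epsilon\Delta}}$ queries.

*Proof sketch.* By Theorem 3.1, Greedy is nearly perfect on random bipartite graphs with $n=e^{\Theta(\sqrt{\epsilon\Delta})}$ vertices. Distinguishing them from Erdős–Rényi graphs, which have no large cut, takes $n^{1/2-o(1)}$ queries. See Appendix A.2. ∎

## 4 Conclusion

On sparse weighted graphs, any nontrivial worst-case prediction of Greedy's performance needs a number of queries exponential in the degree, and that many suffice. Without weights, the cost is still superpolynomial in the degree, already on random graphs.

Two questions remain open. The unweighted query complexity lies between $2^{\Omega(\sqrt\Delta)}$ and $2^{O(\Delta)}$. We also do not know whether prediction is P-hard without weights.

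## Appendix A Omitted Proofs

### A.1 Omitted Proofs from Section 2

We first construct the graph that turns the circuit's output into cut weight.

**Lemma A.1.** For every $\eta>0$ there is an unweighted bipartite graph $F$ on which Greedy, breaking all ties toward the same label, cuts an expected fraction at most $\frac12+\eta$ of the edges.

*Proof.* For arbitrarily large $k$, there are $k$-regular graphs $F_0$ of arbitrarily large girth with least eigenvalue at least $-2\sqrt{k-1}$ [16]. Every cut of $F_0$ contains at most a $\frac12+1/\sqrt k$ fraction of its edges. Let $F$ be the bipartite double cover of $F_0$, whose girth is at least as large.

If the girth exceeds $2\ell+2$, the radius-$\ell$ neighborhood of an edge is the same tree in both graphs. Use the same arrival times on the two trees. The endpoints receive the same labels in both graphs unless a time-decreasing path of length $\ell$ starts at one of them. This has probability at most $2k^\ell/(\ell+1)!$. Choose $k$ large, then $\ell$, then the girth. ∎

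#### The construction

**Parameters.** Take $F$ from Lemma A.1 with $\eta=\epsilon/4$, and let $f$ be its number of vertices. Set
$$\gamma=\frac{\epsilon}{100f},\qquad R=\log\frac8\gamma,\qquad\theta^2=\frac{\gamma}{20000R}.$$

For every perfect square $s$, the Margulis–Gabber–Galil multigraph on $s$ vertices is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ [14, Section 8]. A fixed power of its adjacency matrix is a symmetric nonnegative integer matrix $\Gamma$ with row sums $d=d(\epsilon)$ satisfying
$$\big\|\Gamma-\tfrac ds\mathbf 1\mathbf 1^\top\big\|\le\theta d,\qquad(1-\gamma)^d\le\gamma/8. \tag{1}$$

Let $K$ be the least power of two exceeding $(12+f)d$. Let $s$ be a perfect square in $[C_0L,4C_0L]$, where $C_0$ is sufficiently large in terms of $\epsilon$.

**The graph.** To *link* two vertex sets with weight $w$ means to add weight $w$ to every pair between them. Write $\ell(a)$ for the level of gate $a$.

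- **Cells.** For each gate $a$ and $j\in[s]$, the cell $(a,j)$ is a clique on $s$ vertices with edge weight $3d+1$.
- **Wires.** For each wire $b\to a$ and all $j,j'$, link $(a,j)$ to $(b,j')$ with weight $\Gamma_{jj'}K^{-\ell(a)}$.
- **Anchor.** Add a complete bipartite graph with edge weight 2 and sides $X,Y$ of size $ds$. Split $X$ into $s$ groups of size $d$. Link group $j$ to the source's $j$th cell with weight 1.
- **Readout.** Add $s$ copies of $F$ with edge weight $W$. For all $j'$, link each vertex of copy $j$ to $(b,j')$ with weight $\Gamma_{jj'}K^{-L-1}$. Here $b$ is the source for left vertices of $F$ and the output for right vertices.

Take $W=2^{C_1L}$, with an integer constant $C_1$ so large that the total weight of all other edges is at most $\epsilon W/4$. This is possible because $g\le2^L$.

There are $O(gs^2)$ vertices, and all degrees are $O(s)$. Multiplying all weights by $K^{L+1}$ makes them integers of size $2^{O(L)}$ without affecting Greedy. The copies of $F$ are bipartite, so some cut contains a $1-\epsilon/4$ fraction of the weight.

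#### Behavior of cells

The *state* $S(a,j)$ of a cell is the sum of the labels of its arrived vertices. The cell is *active* if an odd number of them have arrived. The *input* of a non-source cell is
$$I(a,j)=\sum_{\text{wires }b\to a}\ \sum_{j'}\Gamma_{jj'}S(b,j').$$
The input of the source's $j$th cell is the sum of the arrived labels in group $j$.

**Lemma A.2.** An inactive cell has state $0$, and an active cell has state $\pm1$. If a cell becomes active when its input $I$ is nonzero, its state becomes $-\mathrm{sign}(I)$.

*Proof.* Use induction on arrivals. A vertex arriving in a cell of level $\ell$ has field
$$(3d+1)S+K^{-\ell}I+B,$$
where $B$ comes from outgoing wires and readout vertices. All states have absolute value at most 1, so $|I|\le3d$ and $|B|\le(12+f)dK^{-\ell-1}<K^{-\ell}$.

If $S=\pm1$, the first term determines the sign, and the state returns to $0$. If $S=0$ and the integer $I$ is nonzero, the second term determines the sign. ∎

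Greedy treats the two labels symmetrically. The anchor supplies a reference sign $r$, and gate $a$ will be represented by $rx_a$.

**Lemma A.3.** There are a constant $J$ and an event $\mathcal A$ of probability at least $1-\gamma$, determined by the anchor's arrival times, with the following property. On $\mathcal A$ there is $r\in\{\pm1\}$ such that every vertex of $X$, apart from those among the first $J$ anchor arrivals, receives label $-r$.

*Proof.* Let $\Sigma_X,\Sigma_Y$ be the current label sums. An anchor vertex takes the sign opposite to the other side's sum whenever that sum is nonzero, since a cell contributes at most 1 to its field.

Call the anchor *locked* if $\Sigma_X\Sigma_Y<0$. It then stays locked, and all later vertices of $X$ receive the same label. If $\Sigma_X\Sigma_Y=0$, an arrival locks the anchor when the other side's sum is nonzero, and otherwise keeps the product zero.

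Suppose arrival $2k-1$ is in $X$ and leaves the anchor unlocked. Then $\Sigma_Y=0$ and $\Sigma_X$ is odd, so arrival $2k$ locks the anchor if it is in $Y$. The same holds with the sides exchanged.

Let $\mathcal A$ be the event that arrivals $2k-1$ and $2k$ are on different sides for some $k\le J/2$. For even $J$ and large $s$, it fails with probability at most $(2/3)^{J/2}$. Choose $J$ so that this is at most $\gamma$. ∎

#### Reliability of bundles

For $1\le i\le\lfloor(1-2\gamma)s/R\rfloor$, *round* $i$ is the time interval $\big(\gamma+(i-1)R/s,\ \gamma+iR/s\big]$. Say that gate $b$ is *balanced for $j$* at time $t$ if
$$0.45d\le\sum_{j'}\Gamma_{jj'}\mathbf 1\{(b,j')\text{ is active at time }t\}\le0.55d.$$

At a fixed $t\in[\gamma,1-\gamma]$, cells are independently active with probability $\frac12(1-(1-2t)^s)\in[0.49,0.51]$. By (1), $\sum_{j'}\Gamma_{jj'}^2\le(\theta^2+1/s)d^2\le2\theta^2d^2$. Chebyshev's inequality gives
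$$\Pr[b\text{ is not balanced for }j\text{ at time }t]\le320\,\theta^2. \tag{2}$$

Say that $U\subseteq[s]$ *spoils* $j$ if $(\Gamma\mathbf 1_U)_j>0.05d$. If $|U|\le2\gamma s$, then $d|U|/s\le0.02d$, and (1) gives
$$\#\{j:U\text{ spoils }j\}\le\frac{\theta^2d^2|U|}{(0.03d)^2}\le\frac{\gamma s}6. \tag{3}$$

Suppose that, at some time, $b$ is balanced for $j$ and every cell $(b,j')$ with $j'\notin U$ has state $0$ or $rx_b$. If $U$ does not spoil $j$, then
$$rx_b\sum_{j'}\Gamma_{jj'}S(b,j')\in[0.35d,\ 0.55d]. \tag{4}$$

A cell $(a,j)$ is *unlucky* in round $i\ge2$ if any of the following holds:

- None of its vertices arrives in round $i-1$.
- Gate $a$ is the source, and no vertex of group $j$ arrives by time $\gamma$.
- At one of the cell's arrivals in rounds $i-1$ and $i$, some input gate of $a$ is not balanced for $j$.

For rounds $i\ge\ell(a)+2$, define the *suspect set* $U_{a,i}\subseteq[s]$ recursively. It consists of the indices of the unlucky cells, together with:

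- if $a$ is the source, each $j$ whose group contains one of the first $J$ anchor arrivals;
- otherwise, each $j$ spoiled by $U_{b,i-1}\cup U_{b,i}$ for some input gate $b$.

These sets depend only on the arrival times of cell and anchor vertices. In particular, they are independent of the readout's arrival times.

**Lemma A.4.** There is an event $\mathcal E\subseteq\mathcal A$ of probability at least $1-2\gamma$, determined by the cell and anchor arrival times, on which the following hold for every gate $a$ and round $i\ge\ell(a)+2$:

1. $|U_{a,i}|\le\gamma s$.
2. If $j\notin U_{a,i}$, then $S(a,j)\in\{0,rx_a\}$ throughout round $i$.

*Proof.* The first way of being unlucky has probability at most $e^{-R}=\gamma/8$. The second has probability at most $\gamma/8$ by (1). For the third, a cell has $2R$ expected arrivals in two rounds, and their times are independent of its input gates' arrival times. By (2), its probability is at most $2R\cdot3\cdot320\theta^2\le\gamma/8$. Only two of the three conditions apply to any cell, so it is unlucky with probability at most $\gamma/4$.

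Fix $a$ and $i$. The number of unlucky cells depends on at most $4s$ independent blocks of arrival times, one for each relevant cell or anchor group. Changing a block changes this number by at most $d$. By McDiarmid's inequality, it exceeds $\gamma s/2$ with probability at most $\exp(-\gamma^2s/(32d^2))$.

There are at most $2^Ls$ pairs $(a,i)$. For large $C_0$, with probability at least $1-\gamma$ none has more than $\gamma s/2$ unlucky cells. Let $\mathcal E$ be the intersection of this event with $\mathcal A$.

We prove both claims by induction on the level. For the first, the source has at most $\gamma s/2+J\le\gamma s$ suspects. By (3), any other gate has at most $\gamma s/2+3\gamma s/6=\gamma s$.

For the second, let $j\notin U_{a,i}$. A nonzero state during round $i$ was set at the cell's latest arrival, which lies in round $i-1$ or $i$. If $a$ is the source, the input then had sign $-r$ by Lemma A.3. Otherwise, (4) held for all three wires. Since $2\cdot0.35>0.55$, the input had the sign of $r$ times the majority, which is $-rx_a$. In both cases Lemma A.2 gives state $rx_a$. ∎

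#### Proof of Theorem 2.3

Consider a readout vertex in copy $j$, linked to gate $b$. Call it *misled* if, when it arrives, $\sum_{j'}\Gamma_{jj'}S(b,j')$ does not have sign $rx_b$. If $\mathcal E$ fails, call every readout vertex misled.

Fix a vertex of $F$, choose $j\in[s]$ uniformly, and let $T$ be that vertex's arrival time in copy $j$. For large $C_0$, the rounds $i\ge L+2$ cover $[2\gamma,1-2\gamma]$. By (4), the vertex is misled only if one of the following occurs:

- $\mathcal E$ fails, which has probability at most $2\gamma$.
- $T\notin[2\gamma,1-2\gamma]$, which has probability $4\gamma$.
- $T$ is in that interval and $b$ is not balanced for $j$ at time $T$. By (2), this has probability at most $\gamma$.
- $\mathcal E$ holds, $T$ lies in a round $i\ge L+2$, and $U_{b,i}$ spoils $j$. The index $j$ is independent of $T$, $\mathcal E$ and the suspect sets, so by (3) this has probability at most $\gamma$.

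Thus a uniformly chosen copy contains a misled vertex with probability at most $8f\gamma\le\epsilon/4$.

In any other copy, Greedy behaves as it would on $F$ alone with the same arrival times, breaking ties toward $-r$ on the left and $-rx_{\rm out}$ on the right. This is because $W$ exceeds the total link weight, so the links matter only at ties within $F$. The number of edges cut by this ideal run does not depend on $r$.

If $x_{\rm out}=-1$, then by induction on arrivals the ideal run labels all left vertices $-r$ and all right vertices $r$. Hence $\mathrm{gr}(G)\ge(1-\epsilon/4)^2\ge1-\epsilon$.

If $x_{\rm out}=+1$, Lemma A.1 applies to the ideal run. Adding the copies with a misled vertex and the edges outside the copies gives $\mathrm{gr}(G)\le\frac12+3\epsilon/4$. ∎

#### Proof of Theorem 2.4

Given $\xi\in\{0,1\}^N$, use a tree of NOT gates to create separate gates $p_i$ and $q_i$ for each $i$, with values $+1$ and $-1$. Add a NOT gate $e_i$ that reads $q_i$ if $\xi_i=1$ and reads $p_i$ otherwise. A binary tree computes the OR of the $e_i$. The circuit has $O(N)$ gates and height $O(\log N)$, and its levels can be chosen independently of $\xi$.

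The resulting graphs share a vertex set of size $n$, with $N\le n=O(N\log^2N)$. They have degree $O(\log N)$ and weights $N^{O(1)}$.

The bit $\xi_i$ affects only the adjacency lists in the cells of $p_i,q_i,e_i$, so a vertex query can be answered by reading at most one bit. The total weight of each wire does not depend on $\xi$. To sample an edge, first sample a wire or another part of the graph by weight, and read $\xi_i$ only if a wire into $e_i$ is chosen.

An $\epsilon$-predictor with $q$ queries therefore computes OR with at most $q$ bit queries. Its runs on $\xi=0$ and on a uniformly random unit vector differ with probability at most $q/N$. Hence $q\ge N/3=\Omega(n/\log^2n)$. Given $\Delta$, take $N=2^{\lfloor\alpha\Delta\rfloor}$ for a small constant $\alpha=\alpha(\epsilon)>0$. This proves the first claim.

The circuit value problem is P-complete under logarithmic-space reductions [15]. A topologically ordered instance converts in logarithmic space into a circuit as in Definition 2.2, of polynomial size and height. The graph can also be written in logarithmic space: $\Gamma$ is a fixed power of an explicit graph, and every weight is a bounded integer times a power of two. Theorem 2.3 gives the second claim. ∎

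### A.2 Omitted Proofs from Section 3

#### Reduction to a Markov chain

By symmetry, let Greedy process the vertices in the order $1,\dots,n$. Reveal each vertex's side $\sigma_v$ and its edges to earlier vertices when it arrives. Put $y_v=\sigma_vz_v$. Neighbors have opposite sides, so
$$y_v=\mathrm{sign}(Z_v),\qquad Z_v=\sum_{u<v,\ u\sim v}y_u,$$
with a fair coin when $Z_v=0$. An edge is cut exactly when its endpoints have equal $y$-values. Therefore
$$\#\text{cut edges}-\#\text{uncut edges}=\sum_v|Z_v|. \tag{5}$$

Among the first $i$ vertices, let $N_i^\sigma$ be the number on side $\sigma$, and let $M_i^\sigma$ be the sum of their $y$-values.

Given $N$ signs with sum $M$, keep each independently with probability $p$. Let $\phi(N,M)$ be the expected sign of the retained sum, with $\mathrm{sign}(0)=0$. This function is odd in $M$. Write $\phi_i^\sigma=\phi(N_i^\sigma,M_i^\sigma)$.

The process $(N_i^\pm,M_i^\pm)$ is a Markov chain. Each step picks a uniform side $\sigma$, increments $N^\sigma$, and adds to $M^\sigma$ a sign with mean $\phi_i^{-\sigma}$.

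Call step $i$ *typical* if $|N_i^+-i/2|\le n^{2/3}$. By Hoeffding's inequality, all steps are typical w.h.p. Put $\lambda_i=Di/n$. At typical steps $i\ge n/D$, we have $pN_i^\pm=(1+o(1))\lambda_i$ uniformly. We omit integer parts in time indices.

**Lemma A.5.** Let $M<M'$ be possible sums of $N$ signs, and put
$$\kappa=\frac{\phi(N,M')-\phi(N,M)}{M'-M},\qquad\lambda=pN.$$
Then $0\le\kappa\le p$. Moreover, as $p\to0$:

1. If $\lambda\ge\frac12$, then $\kappa\le(1+o(1))\,p\sqrt{2/(\pi\lambda)}+O(p/\lambda)$.
2. If $\lambda\to\infty$ and $p\max(|M|,|M'|)=o(\sqrt\lambda)$, then $\kappa=(1+o(1))\,p\sqrt{2/(\pi\lambda)}$.

The same bounds hold for $\phi(N,M)/M$ when $M\ne0$.

*Proof.* By telescoping, it suffices to treat $M'=M+2$, where one sign changes from $-1$ to $+1$. Let $Z$ be the retained sum of the other signs. Then
$$\kappa=\tfrac p2\,\mathbb E\big[\mathrm{sign}(Z+1)-\mathrm{sign}(Z-1)\big]=\tfrac p2\big(2\Pr[Z=0]+\Pr[|Z|=1]\big)\in[0,p].$$

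Up to an integer shift, $Z$ is a sum of independent Bernoulli variables. Its mean is $\mu=p(M+1)$, and its variance is $\nu=(N-1)p(1-p)$, which is $(1+o(1))\lambda$ when $\lambda\ge\frac12$. The local limit theorem for such sums (see [20]) gives an absolute constant $C$ such that, for every integer $k$,
$$\Big|\Pr[Z=k]-\frac{e^{-(k-\mu)^2/(2\nu)}}{\sqrt{2\pi\nu}}\Big|\le\frac C\nu.$$
Both numbered claims follow. For the last statement, take the slope between $-|M|$ and $|M|$. ∎

#### Before the transition

**Lemma A.6.** For fixed $t\in(0,1]$ with $t<t_*$, we have $M_{tn}^\pm/n\to0$ in probability.

*Proof.* Let $V_i=(M_i^+)^2+(M_i^-)^2$. Let $\bar\kappa_i$ be the deterministic upper bound on slopes at a typical step $i$ given by Lemma A.5. We use $\bar\kappa_i=p$ for $i<n/D$ and part 1 afterwards. At a typical step,
$$\mathbb E[V_{i+1}-V_i\mid\text{past}]=1+M_i^+\phi_i^-+M_i^-\phi_i^+\le1+\bar\kappa_iV_i.$$
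Iterating gives
$$\mathbb E\big[V_{tn}\,\mathbf 1\{\text{all steps up to }tn\text{ are typical}\}\big]\le n\exp\Big(\sum_{i<tn}\bar\kappa_i\Big).$$

Since $\lambda_{i+1}-\lambda_i=p/2$,
$$\sum_{i<tn}\bar\kappa_i\le(1+o(1))\int_0^{tD}2\sqrt{\frac2{\pi\lambda}}\,d\lambda+O(\log D)=(1+o(1))\sqrt{\frac{32tD}\pi}.$$
The right side is $(\sqrt{t/t_*}+o(1))\log n$. The expectation is therefore $o(n^2)$, and Markov's inequality finishes the proof. ∎

#### At the transition

From now on suppose $t_*<1$, so that $D=\Theta(\log^2n)$. Put $H=n/(\log n)^{3/2}$.

**Lemma A.7.** For fixed $t\in(t_*,1]$, w.h.p. there is $i\le tn$ with $\max_\sigma|M_i^\sigma|>H$.

*Proof.* We couple many copies of the chain with almost the same law, and show that at most one of them can stay small.

*Shifted copies.* Let $i_0=\lfloor n/\log^4n\rfloor$ and $b=\lfloor\sqrt n/\log^3n\rfloor$. The graph on the first $i_0$ vertices has expected degree $o(1)$, so w.h.p. each side contains at least $i_0/3$ isolated vertices. Condition on this graph, the sides, and the coins of the non-isolated vertices. Then $M_{i_0}^+$ and $M_{i_0}^-$ are independent, and each is a constant plus a sum of at least $i_0/3$ fair signs.

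Fix an integer $k$. Since $b=o(\sqrt{i_0})$, adding $2jb$ to both sums changes their law by $o(1)$ in total variation, for each $0\le j\le k$. In particular, the shifted states are feasible w.h.p. Start copy $j$ of the chain from the $j$th shifted state.

At every later step, all copies use the same side $\sigma$ and the same uniform $u\in[0,1]$. A copy adds $+1$ if $u\le(1+\phi^{-\sigma})/2$, evaluated at its own state, and adds $-1$ otherwise. Because $\phi$ is nondecreasing in $M$, the copies stay ordered and their differences never decrease.

Say a copy *stays small* if $|M_i^\pm|\le H$ for all $i_0\le i\le tn$.

*Two copies separate.* Fix two copies. Let $\delta_i^\sigma\ge b$ be half the difference of their $M_i^\sigma$. Choose a constant $t_0>0$ with $\sqrt t-\sqrt{t_0}>\sqrt{t_*}$.

Call a step $i\ge t_0n$ *linear* if it is typical and both copies have $|M_i^\pm|\le H$. Here $pH=O(\sqrt{\log n})$ and $\sqrt{\lambda_i}=\Theta(\log n)$, so Lemma A.5(2) applies. At a linear step, $\delta^\sigma$ increases by one with conditional probability
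$$\tfrac12\cdot\tfrac12\cdot\kappa\cdot2\delta_i^{-\sigma}=(1+o(1))\frac{p}{\sqrt{2\pi\lambda_i}}\,\delta_i^{-\sigma}.$$

Divide $[t_0n,tn]$ into blocks of length $\Theta(n/\log^2n)$. For a block $B$, put
$$a_B=\sum_{i\in B}\frac p{\sqrt{2\pi\lambda_i}}=\Theta(1/\log n).$$
Let $\delta=\min_\sigma\delta^\sigma$ at the start of $B$. While steps remain linear, the increments of each $\delta^\sigma$ dominate independent Bernoulli variables whose means over the block sum to $(1-o(1))a_B\delta\ge n^{1/2-o(1)}$. By Chernoff's inequality, except with probability $e^{-n^{1/3}}$, either $B$ contains a nonlinear step or $\min_\sigma\delta^\sigma$ grows by a factor of at least $1+(1-o(1))a_B$.

Take a union bound over the blocks, and note that
$$\sum_Ba_B=(1+o(1))\sqrt{\frac{8D}\pi}\,(\sqrt t-\sqrt{t_0})=(1+o(1))\frac{\sqrt t-\sqrt{t_0}}{2\sqrt{t_*}}\log n.$$
Outside an event of probability $o(1)$, if both copies stay small then
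$$\min_\sigma\delta_{tn}^\sigma\ge n^{\frac12+\frac{\sqrt t-\sqrt{t_0}}{2\sqrt{t_*}}-o(1)}>n,$$
which is impossible.

So w.h.p. at most one of the $k+1$ copies stays small. Each does so with the same probability up to $o(1)$. The original chain therefore stays small with probability at most $1/(k+1)+o(1)$, and $k$ was arbitrary. ∎

#### After the transition

**Lemma A.8.** For fixed $t\in(t_*,1]$, we have $|M_{tn}^\pm|/n\to(t-t_*)/2$ in probability.

*Proof.* By Azuma's inequality, w.h.p. all steps are typical and
$$\Big|M_i^\sigma-M_{i'}^\sigma-\tfrac12\sum_{i'\le k<i}\phi_k^{-\sigma}\Big|\le n^{2/3}\qquad\text{for all }i'<i\text{ and both }\sigma. \tag{6}$$
Work on this event. We first claim that
$$M_i^+M_i^-<0\quad\Longrightarrow\quad\min_\sigma|M_i^\sigma|\le n^{2/3}+1. \tag{7}$$
Consider the maximal interval ending at $i$ on which the two sums have opposite signs. At its start, one of them has absolute value 1. Throughout the interval, that sum's drift is toward zero. So (6) gives (7).

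Fix $\eta>0$ with $\eta<t_*$ and $t_*+3\eta<t$. By Lemma A.7, w.h.p. one sum exceeds $H$ in absolute value by time $(t_*+\eta)n$. The four cases are symmetric, so suppose $M^+>H$.

While $M^+\ge H/2$, (7) gives $M^-\ge-2n^{2/3}$, and hence $\phi^-\ge-2pn^{2/3}$. By (6), $M^+$ can then fall by at most $(2D+1)n^{2/3}=o(H)$. Thus $M^+\ge H/2$ and $M^-\ge-2n^{2/3}$ at all later times. We now proceed in three steps.

1. From time $(t_*+\eta)n$ on, Lemma A.5(2) and monotonicity give $\phi^+=\Omega(1/\sqrt{\log n})$.
2. From time $(t_*+2\eta)n$ on, (6) gives $M^-=\Omega(n/\sqrt{\log n})$. The retained sum defining $\phi^-$ then has mean $\Omega(\log^{3/2}n)$ and variance $O(\log^2n)$. By Chebyshev's inequality, $\phi^-=1-o(1)$.
3. From time $(t_*+3\eta)n$ on, (6) gives $M^+=\Omega(n)$, and likewise $\phi^+=1-o(1)$.

One more application of (6) yields $M_{tn}^\pm\ge(t-t_*-3\eta)n/2-o(n)$. In the other direction, Lemma A.6 at time $t_*-\eta$ and typicality give $|M_{tn}^\pm|\le(t-t_*+\eta)n/2+o(n)$ w.h.p. Let $\eta\to0$. ∎

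#### Proof of Theorem 3.1

Given the past and $\sigma_v$, the sum $Z_v$ has mean $pM_{v-1}^{-\sigma_v}$ and variance at most $2D$. Hence
$$\mathbb E\,\Big|\sum_v|Z_v|-p\sum_v\big|M_{v-1}^{-\sigma_v}\big|\Big|\le n\sqrt{2D}=o(Dn).$$

By Lemmas A.6 and A.8, $|M_{tn}^\pm|/n\to(t-t_*)_+/2$ in probability for every $t\in(0,1]$ other than $t_*$. If $t_*\ge1$, only Lemma A.6 is needed. Bounded convergence gives
$$\frac2{Dn}\sum_v|Z_v|\longrightarrow2\int_0^1(t-t_*)_+\,dt=(1-t_*)_+^2\qquad\text{in probability.}$$

The number of edges is $(1+o(1))Dn/2$ w.h.p. By (5), the fraction of edges cut tends in probability to $\frac12+\frac12(1-t_*)_+^2$. This fraction is bounded, so its conditional expectation $\mathrm{gr}(G)$ has the same limit. ∎

#### Proof of Theorem 3.2

Let $D=\Delta/2$, $n=\lfloor\exp\sqrt{16\epsilon\Delta/\pi}\rfloor$ and $p=2D/n$. Then $t_*=\epsilon$. We compare $\mathbb B(n,D)$ with the Erdős–Rényi graph $G(n,p/2)$.

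By Theorem 3.1, the former has $\mathrm{gr}\ge1-\epsilon$ w.h.p. By Chernoff's inequality and a union bound over cuts, the latter w.h.p. has no cut with more than a $\frac12+o(1)$ fraction of its edges. In both models, w.h.p. all degrees lie in $[D/2,2D]$.

**Vertex queries.** Consider a deterministic algorithm making $q\le\sqrt n/D^2$ vertex queries. Its transcript records the status of every pair that touches a queried vertex. Call the transcript *tame* if its edges form a forest and all queried vertices have degree at most $2D$.

Under $G(n,p/2)$, a query creates a cycle only by revealing a new edge to a neighbor of an earlier queried vertex. While degrees are at most $2D$, there are at most $2Dq$ such neighbors. So the transcript is tame except with probability $Dq^2p+o(1)=o(1)$.

Fix a tame transcript with $e\le2Dq$ edges and $m\le qn$ non-edges. Its probability under $G(n,p/2)$ is $(p/2)^e(1-p/2)^m$. Under $\mathbb B(n,D)$ it is
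$$(p/2)^e\,\mathbb E\big[(1-p)^Q\big].$$
Here the sides are conditioned to properly color the forest, and $Q$ counts the revealed non-edges whose endpoints are on opposite sides.

At most $e^2$ pairs lie in a common tree. Every other pair is on opposite sides with probability $1/2$, so $\mathbb EQ\le m/2+e^2$. By Jensen's inequality, the ratio of the second probability to the first is at least
$$\Big(\frac{1-p}{(1-p/2)^2}\Big)^{m/2}(1-p)^{e^2}=\exp\big(-O(p^2m+pe^2)\big)=1-o(1).$$
The two transcript laws are therefore within $o(1)$ in total variation. Averaging over random seeds extends this to randomized algorithms.

**Edge queries.** To sample an edge, query a uniform vertex, accept it with probability $\deg/(2D)$, and return a uniform incident edge. When all degrees lie in $[D/2,2D]$, this produces a uniform edge after at most four vertex queries in expectation. By Markov's inequality, a predictor with $\sqrt n/(D^2\log n)$ queries of either kind can be simulated w.h.p. within the budget above. Such a predictor cannot distinguish the two models.

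Finally, since $4/\pi>1$, for all large $\Delta$ we have
$$\frac{\sqrt n}{D^2\log n}=\exp\Big((1-o(1))\sqrt{4\epsilon\Delta/\pi}\Big)\ge e^{\sqrt{\epsilon\Delta}}.\qquad∎$$
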